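# Parallel Bandit Exploration with an Unknown Scaling Function: The Value of Abandoned Pulls

Claude

*Autonomous unpublished manuscript*

**Abstract.** In best-arm identification with a divisible resource, a pull that receives a share $1/m$ of the resource takes time $\lambda(m)$, where $\lambda$ is concave. Existing algorithms take $\lambda$ as an input. We ask how much time is lost when it must be learned by timing the pulls. The answer is governed by the number $a$ of pulls that may be started and never finished. For smallest gap $\Delta$, let $\rho$ be the least integer $r\ge2$ with $r^{\binom{r+a+1}{a+1}}\ge 1/\Delta$. We give an algorithm for $n$ arms that is within a factor $O(\rho+\log\log n)$ of a planner who knows both $\lambda$ and the gaps. We also prove a matching lower bound: for two arms, the optimal factor is $(1+o(1))\rho$ as $\rho\to\infty$, uniformly in $a$ and $\Delta$. With $L=\log(1/\Delta)$, this is asymptotically $L/\log L$ if every pull must finish, and $2\sqrt{L/\log L}$ if a single pull may be abandoned. The same quantity appears in the fixed deadline setting.

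## 1 Introduction

In best-arm identification (BAI), an agent samples from $n$ distributions in order to find the one with the largest mean. Thananjeyan et al. (2021a) introduced a version in which the pulls share a divisible resource and the objective is elapsed time. A concave *scaling function* $\lambda$ specifies how the duration of a pull depends on its share.

As an example, consider choosing among configurations of a new simulator on a cluster. If the simulator gains little from extra cores, we should run many copies at once. If it scales well, doing so only delays feedback. For new code we may not know which is true, and the way to find out is to start a job on a small share and wait. That job may run far longer than the whole study should have taken.

Thananjeyan et al. assume that $\lambda$ is known, and say that they expect serious limitations otherwise. We determine these limitations. They depend on a feature that plays no role in their analysis, namely whether the agent may give up on a job. We call a pull *abandoned* if it is cancelled, or is still running when the agent answers. We allow at most $a$ abandoned pulls.

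**Our contributions** are the following. First, we propose Profile-and-Race (PAR), a fixed confidence algorithm that does not know $\lambda$, and bound its slowdown by an explicit function $\rho_a$ of the smallest gap. Second, we show that $\rho_a$ is optimal, including its leading constant, among all randomized and asynchronous algorithms. Third, we show that under a deadline, learning $\lambda$ costs as much as $O(\rho_a)$ extra stages of sequential halving, and that this cost is unavoidable.

### Related work

The closest work is Thananjeyan et al. (2021a), whose model and benchmark we use. Other models of parallel BAI fix the batch size (Jun et al., 2016) or count rounds (Agarwal et al., 2017; Thananjeyan et al., 2021b). Tao et al. (2019) and Tuynman and Degenne (2025) show that sample-efficient algorithms need $\Omega(\log(1/\Delta)/\log\log(1/\Delta))$ rounds. We compare with those bounds in Section 3.3. Li and Cheung (2024) allow unknown resource consumption, but their agent does not choose the share of a pull.

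In scheduling, Edmonds (2000) treats unknown speed-up curves when running jobs can be resized. Bodas et al. (2026) learn the parameters of speed-up curves in a queue. Karp et al. (2000) search for an unknown bandwidth when overshooting is penalized.

We borrow three standard ideas. Binomial trade-offs for searching with few overshoots are known from the egg-dropping problem (Bentley and Brown, 1982; Boardman, 2004), and we use a parallel form of them. Our schedule of batch lengths adapts the universal sequence of Luby et al. (1993). Arms are discarded by successive elimination (Even-Dar et al., 2006).

## 2 Description of the Environment

There are $n\ge2$ arms with independent 1-sub-Gaussian rewards and means $1\ge\mu_1>\mu_2\ge\dots\ge\mu_n\ge0$. The algorithm does not know their order. Let $\Delta_i=\mu_1-\mu_i$. The confidence parameter is $\delta\in(0,0.15]$. Logarithms are natural unless marked, and $C$ denotes absolute constants.

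A pull of *width* $m\ge1$ holds a share $1/m$ of the resource and returns its reward after time $\lambda(m)$. The shares of running pulls must sum to at most one. The scaling function $\lambda$ is continuous, strictly increasing, concave and unbounded, with $\lambda(0)=0$.

The algorithm is not told $\lambda$. It has a clock and a random seed, and it observes completions and their rewards. A running pull gives no other signal. The algorithm may start pulls, cancel them, or stop at any time, with finitely many actions in bounded time. Let $\mathcal A_a$ be the class of algorithms that, on every input, almost surely do not stop with more than $a$ abandoned pulls.

Our benchmark is the planner of Thananjeyan et al. (2021a). Put $\omega=\sqrt{\delta/(6n)}$ and
$$\bar N_i=1+\big\lfloor 64\Delta_i^{-2}\log\big((2/\omega)\log_2(192\Delta_i^{-2}/\omega)\big)\big\rfloor .$$
These integers satisfy
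$$\bar N_i\ge 32\Delta_i^{-2}\log\frac n\delta,\qquad \bar N_i\asymp\Delta_i^{-2}\log\Big(\frac n\delta\log\frac e{\Delta_i}\Big).\tag{1}$$
With $\bar N_{n+1}=0$ and $\mathcal T_{n+1}=0$, define
$$\mathcal T_j=\min_{j\le k\le n}\Big(\lambda\big(k(\bar N_j-\bar N_{k+1})\big)+\mathcal T_{k+1}\Big),\qquad P=\mathcal T_2.\tag{2}$$
Thus $P$ is the duration of the best elimination schedule for someone who knows $\lambda$ and the gaps. Theorem 1 of their paper states that, given $\lambda$, their algorithm APR finds the best arm within time $2^{O(\sqrt{\log n})}P$ with probability $1-\delta$.

## 3 Fixed Confidence Setting

For two arms, $P=\lambda(2\bar N_2)$. An agent who knows the gap attains this with one batch, and an agent who knows $\lambda$ attains $O(P)$. When neither is known, three effects come into play.

First, neither slow nor fast growth of the batch size is safe. If $\lambda\approx1$ up to width $2^{20}$ and we need $2^{20}$ pulls, doubling takes about 20 times too long. If $\lambda$ turns linear at $2^{10}$ and we need only $2^{10}$ pulls, jumping to width $2^{20}$ takes about 1000 times too long.

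Second, durations carry information. If $\lambda(m)-\lambda(m/2)$ is tiny, concavity certifies that a long jump is safe. In the extreme case $\lambda(m)=1+m/M$ for $m\ge1$, two timed pulls reveal the slope.

Third, a jump can be tested with a single pull, which is abandoned if it proves slow.

The quantity that balances these effects is
$$\rho_a(\Delta)=\min\big\{r\in\{2,3,\dots\}:\ r^{V_a(r)}\ge1/\Delta\big\},\qquad V_a(r)=\binom{r+a+1}{a+1}.\tag{3}$$

### 3.1 An Algorithm for the Fixed Confidence Setting

PAR has parameters $\varepsilon\in(0,1]$ and an integer $r_0\ge2$. It runs a *profiler* and a *racer*, each on half of the resource. Let $\mathcal W=\{4,8,16,\dots\}$, and let $w_0$ be the power of two in $[4n\log(n/\delta),\,8n\log(n/\delta))$.

**Probes.** A probe is a single pull, with width in $\mathcal W$, whose reward is discarded. Each width is probed at most once, so the probes together hold at most half of the resource. Let $U_t(w)$ be the minimum of all the quantities
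$$\lambda(u)\max(1,w/u)\qquad\text{and}\qquad \lambda(u)+2\big(\lambda(u)-\lambda(u/2)\big)\,w/u\tag{4}$$
that can be evaluated from probes completed by time $t$. Concavity gives $U_t\ge\lambda$. Also, $U_t(w)$ is nondecreasing in $w$ and nonincreasing in $t$. Hence the *frontier*
$$F_t=\max\big(\{w_0\}\cup\{w\in\mathcal W:U_t(w)\le\varepsilon t\}\big)$$
is finite and nondecreasing.

**Landmarks.** The *block of order $r$* lists the vectors $v\in\mathbb Z_{\ge0}^a$ with coordinate sum $|v|\le r$, in lexicographic order. For $a=0$ it contains only the zero vector. Concatenate the blocks of orders $r_0,2r_0,4r_0,\dots$, and call the entries *landmarks*.

Each landmark $v$ has a width $w(v)$. The first has width $w_0$. If $v$ is in the block of order $r$, the next landmark has width $g_r^{\,r+1-|v|}w(v)$, where $g_r$ is the power of two in $[r^2,2r^2)$.

The *parent* $v^-$ of $v\ne0$ is the landmark of the same block obtained by subtracting one from the last nonzero coordinate. We call $v$ *open* at time $t$ if $w(v^-)\le F_t<w(v)$.

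**Slots.** Put $\Gamma=\lceil\log_2(8\lceil\log_2n\rceil)\rceil$. From time $t_1=\lambda(w_0)$ on, time is divided into consecutive epochs of the form $[t,(1+\varepsilon)t)$. For such an epoch let $H=\varepsilon t/(\Gamma+1)$. List the dyadic subintervals of $[0,H]$ of length at least $2^{-\Gamma}H$ in the order of their midpoints. Their lengths sum to $\varepsilon t$, and we cut the epoch into *slots* of these lengths, in this order.

> **Algorithm 1: Profile-and-Race (PAR)**
>
> 1. At time 0, probe all widths $w\le w_0$ in $\mathcal W$. When these probes have finished, at time $t_1$, set $S=[n]$ and run steps 2 and 3 concurrently.
> 2. *Profiler.* Probe each width in $\mathcal W$ as soon as it is at most $F_t$ or is the width of an open landmark.
> 3. *Racer.* At the start $t$ of a slot of length $d$, take the largest $w\in\mathcal W$ with $U_t(w)\le d$, if there is one. Pull each arm in $S$ exactly $\lfloor w/(2|S|)\rfloor$ times, in parallel, at width $w$. At the end of the slot, apply the elimination rule.
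> 4. If $|S|=1$ at time $t$, start no more pulls, wait until time $(1+\varepsilon)t$, and return the survivor.

The elimination rule is as follows. All survivors have the same number $x$ of rewards. If $x\ge1$, put $j=\lfloor\log_2x\rfloor$ and average the first $2^j$ rewards of each survivor. Discard those whose average is more than $2D_j$ below the largest, where $D_j^2=2^{1-j}\log(4n(j+1)^2/\delta)$.

### 3.2 Upper Bound

**Theorem 1.** *PAR belongs to $\mathcal A_a$. For every instance and every $\lambda$, with probability at least $1-\delta$ it returns the best arm at a time $T$ bounded as follows.*

*(a) With $\varepsilon=1$ and $r_0=2$,*
$$T\le C\big(\rho_a(\Delta_2)+\log\log 2n\big)P.$$

*(b) If a lower bound $\Delta\le\Delta_2$ is given, then $r_0$ can be chosen from $(a,\Delta,\varepsilon)$ so that*
$$T\le\max\big\{(1+C\varepsilon)\rho_a(\Delta),\ C_\varepsilon\log\log2n\big\}\,P,$$
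*where $C_\varepsilon$ depends only on $\varepsilon$.*

**Example 1.** Let $L=\log(1/\Delta)\to\infty$. Solving (3) gives the following values.

| Abandoned pulls $a$ | $\rho_a(\Delta)$ |
|---|---|
| $0$ | $(1+o(1))\,L/\log L$ |
| $1$ | $(2+o(1))\sqrt{L/\log L}$ |
| any fixed $a$ | $(1+o(1))\big((a+1)\,(a+1)!\,L/\log L\big)^{1/(a+1)}$ |
| $\lceil\log L\rceil$ | $\Theta(\log L)$ |

The factor stays bounded exactly when $a\ge L^{\Omega(1)}$.

**Proof Sketch:** Measure time in steps of length $P$. At most $a$ landmarks are open at once, and only their probes risk being abandoned. The frontier reaches a landmark $v$ in $|v|$ steps, and then advances by extrapolation. Each extrapolation step gains a factor of about $r^2$ on average. One factor $r$ is available because we can afford to wait about $r$ steps for a probe. The other is available because the increments of $\lambda$ seen in $r$ steps sum to at most $P$. So about $r$ steps suffice to reach any target within a factor $r^{2V_a(r)}$ of $w_0$, and the factor we need is about $\Delta^{-2}$. Appendix B has the proof.

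### 3.3 Lower Bound

**Theorem 2.** *Let $n=2$ and $\rho=\rho_a(\Delta)$. Consider any algorithm in $\mathcal A_a$, which may depend on $a$, $\Delta$ and $\delta$.*

*(a) Suppose $\rho\ge C$ and $\delta\in[\Delta^2,0.15]$. For some $\lambda$ and some Gaussian instance with $\Delta_2\ge\Delta$, with probability at least $1/5$ the algorithm does not return the best arm by time $\rho P/800$. If its error probability is at most $\delta$, then $\mathbb E[T]=\Omega(\rho P)$.*

*(b) Suppose $\varepsilon\in(0,1/3)$, $\rho\ge C_\varepsilon$ and $\delta=\Delta^2$. For some $\lambda$ and some Gaussian instance with $\Delta_2\ge\Delta$, with probability greater than $\delta$ the algorithm does not return the best arm by time $(1-3\varepsilon)\rho P$.*

The proof is in Appendix C. It remains valid if all abandoned pulls of the same width count as one. So the right to abandon whole batches is no more useful than the right to abandon single pulls.

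Call a factor $K$ *achievable* if, for every $\delta$, some algorithm in $\mathcal A_a$ returns the best arm by time $KP$ with probability at least $1-\delta$, for all $\lambda$ and all two-armed instances with gap at least $\Delta$. Let $\Pi_a(\Delta)$ be the infimum of the achievable factors. Theorems 1 and 2 give the following.

**Corollary 1.** *We always have $\Pi_a(\Delta)\le C\rho_a(\Delta)$. Moreover, $\Pi_a(\Delta)/\rho_a(\Delta)\to1$ as $\rho_a(\Delta)\to\infty$, uniformly in $a$ and $\Delta$.*

**Comparison to Prior Work:** With known $\lambda$, APR achieves a constant factor for two arms, so the growth of $\Pi_a$ is caused by ignorance of $\lambda$. For many arms, the term $\log\log2n$ in Theorem 1 is smaller than the factor $2^{O(\sqrt{\log n})}$ of APR. We do not claim that this term is optimal.

For $a=0$, our bound has the same order as the round lower bounds of Tao et al. (2019) and Tuynman and Degenne (2025), and like them we use a geometric sequence of gaps. Their agents cannot overlap batches, abandon them, or learn from their durations. Example 1 shows that a single abandoned pull already breaks that order.

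## 4 Fixed Deadline Setting

Now the algorithm must answer by a given time $T$. Staged Sequential Halving (Thananjeyan et al., 2021a) runs $R$ stages with a budget of $M$ pulls each, and its error bound depends on $\lambda$ and $T$ only through $M$. With known $\lambda$, it can afford any $M$ with $R\lambda(M)\le T$. Without some promise even the first pull might miss the deadline, so we assume $\lambda(8)\le T/4$.

**Theorem 3.** *(a) There is an algorithm, given only $T$, $R$ and $a$, that stops by time $T$ and abandons at most $a$ pulls. It runs $R$ stages with a budget of at least $M$ pulls each, for every $M\ge4$ such that*
$$C\big(R+\rho_a(M^{-1/2})\big)\lambda(M)\le T.$$

*(b) If $\rho_a(\Delta)\ge C$, there is a deadline $T\ge\rho_a(\Delta)/400$ with the following property. Every algorithm that meets it and abandons at most $a$ pulls errs with probability at least $1/5$ on some $\lambda$ and some two-armed instance with gap at least $\Delta$. On the same input, a single batch of duration at most 2 has error probability at most $\Delta^2$.*

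The proof is in Appendix D.

## 5 Summary

An unknown scaling function slows parallel exploration by the factor $\rho_a(\Delta)$. This factor is unbounded for every fixed $a$, but it falls quickly as $a$ grows. Our lower bound on the leading constant uses $\delta=\Delta^2$; at constant confidence we determine the factor only up to constants. We have assumed exact durations and no progress reports from running pulls. Noisy durations are a natural next case.

## A Properties of $\lambda$ and $V_a$

Concavity and $\lambda(0)=0$ imply that $\lambda$ is subadditive and that $\lambda(cm)\le c\lambda(m)$ for $c\ge1$. We write $V$ for $V_a$.

**Lemma 1.**

1. *$V(r)/(r+1)$ is nondecreasing in $r$ and at least 1.*
2. *$V_a(r)=1+\sum_{b=0}^aV_b(r-1)$ for $r\ge1$.*
3. *$\sum_v(r+1-|v|)=V(r)$, where $v$ ranges over the block of order $r$.*
4. *$V(2s)\log(2s)\ge\frac12V(s)\log V(s)$ for $s\ge1$.*

*Proof.* Claim 1 follows from $V(r)=\prod_{i=1}^{a+1}(r+i)/i$. Claim 2 is Pascal's rule, iterated. Both sides of claim 3 count the vectors in $\mathbb Z_{\ge0}^{a+1}$ with sum at most $r$. For claim 4, the product formula gives $\log V(s)\le(a+1)\log(2s)$ and
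$$\frac{V(2s)}{V(s)}\ge\prod_{i=1}^{a+1}\frac{2+i}{1+i}=\frac{a+3}2.\qquad\blacksquare$$

By claim 3, the width grows by a factor of at least $r^{2V(r)}$ from the start of the block of order $r$ to the start of the next block.

## B Proof of the Upper Bound in the Fixed Confidence Setting

### B.1 The Profiler

In this subsection $w_0\ge8$ may be any power of two.

**Lemma 2.** *For $t\ge t_1$, all but at most $a$ of the probes started by time $t$ finish by time $(1+\varepsilon)t$.*

*Proof.* A probe of width at most $F_t$ either finished by $t_1$ or lasts at most $\varepsilon t$. Any other started probe belongs to a landmark that was open, and it is still open because $F_t$ is nondecreasing.

Let $u$ be the last landmark with $w(u)\le F_t$. If $v$ is open, then $v^-\le u<v$ in the lexicographic order of one block. If $i$ is the last nonzero coordinate of $v$, this forces $v=(u_1,\dots,u_{i-1},u_i+1,0,\dots,0)$. There are at most $a$ choices of $i$. ∎

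For the next two lemmas, fix $W\in\mathcal W$ with $W\ge w_0$, and put $\ell=\lambda(W)$.

**Lemma 3.** *Let $h\ge1$ and $t\ge(4h+1)\ell/\varepsilon$.*

*(i) If $w(v)\le W$ and $F_t\ge w(v^-)$, then $F_{t+\ell}\ge w(v)$.*

*(ii) For every integer $J\ge1$, $\ F_{t+J\ell}\ge\min\{W,(hJ)^JF_t\}$.*

*Proof.* (i) The probe of width $w(v)$ has started by time $t$, so it finishes by $t+\ell$. Then $U_{t+\ell}(w(v))\le\ell\le\varepsilon t$.

(ii) Put $u_j=F_{t+j\ell}$, and suppose $u_J<W$. For $0\le j<J$, let $d_j=\lambda(u_j)-\lambda(u_j/2)\in(0,\ell]$. The probes of widths $u_j$ and $u_j/2$ finish by time $t+(j+1)\ell$. At that time $2u_{j+1}$ lies beyond the frontier, so (4) gives
$$(4h+1)\ell<U_{t+(j+1)\ell}(2u_{j+1})\le\ell+4d_j\,u_{j+1}/u_j .$$
Hence $u_{j+1}/u_j>h\ell/d_j\ge1$, and in particular $u_{j+1}\ge2u_j$. The intervals $(u_j/2,u_j]$ are therefore disjoint subsets of $(0,W]$, so $\sum_jd_j\le\ell$. By the AM–GM inequality,
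$$\frac{u_J}{u_0}>\frac{(h\ell)^J}{\prod_jd_j}\ge(hJ)^J.\qquad\blacksquare$$

**Lemma 4.** *Suppose $W/w_0\le r^{2V(r)}$ for an integer $r\ge2$. Unless the profiler is stopped earlier, all probes of width at most $W$ finish by time*

*(a) $(5/\varepsilon+16r)\ell$, if $r_0=2$;*

*(b) $(1+6\varepsilon)r\ell$, if $r_0=r$ and $r$ is large enough in terms of $\varepsilon$ alone.*

*Proof.* Call a time interval of length $\ell$ a step. Once the frontier has reached $W$, one more step finishes the probes.

(a) Take $h=1$ and start at time $5\ell/\varepsilon$. Suppose the frontier has reached the start of the block of order $s$, and that this start is at most $W$. Let $v$ be the last landmark of the block with $w(v)\le W$. By Lemma 3(i), applied along the ancestors of $v$, the frontier reaches $w(v)$ within $|v|\le s$ steps.

Now apply Lemma 3(ii) with $J=2(s+1)$. Since $J^J\ge g_s^{s+1}$, the frontier then reaches either $W$ or the start of the next block. So the block costs at most $3s+2\le4s$ steps.

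Let $r'$ be the power of two in $[r,2r)$. By Lemma 1, the blocks of order at most $r'$ suffice to reach $W$. They cost fewer than $8r'<16r$ steps in total.

(b) Take $h=\varepsilon^2r$ and start at time $(4\varepsilon r+1/\varepsilon)\ell$. Let $v$ be the last landmark of the first block with $w(v)\le W$, and put $q=r+1-|v|$. Then $W\le g_r^qw(v)$. The frontier reaches $w(v)$ within $|v|$ steps.

Put $J=q+\lceil\varepsilon r\rceil\le3r$. Since $hJ\ge\varepsilon^3g_r/2$, for large $r$ we have
$$(hJ)^J\ge g_r^{q}\,\big(g_r^{\varepsilon}(\varepsilon^3/2)^3\big)^r\ge g_r^q .$$
So $J$ further steps reach $W$. The total time is at most $\big((1+5\varepsilon)r+3+1/\varepsilon\big)\ell\le(1+6\varepsilon)r\ell$. ∎

### B.2 The Racer

With probability at least $1-\delta$, for all arms $i$ and all $j\ge0$, the average of the first $2^j$ rewards is within $D_j$ of $\mu_i$. Indeed, the sub-Gaussian tail bounds sum to $\sum_j\delta/(2(j+1)^2)<\delta$. We work on this event.

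The best arm is never discarded, and arm $i$ is discarded once $4D_j<\Delta_i$. At reward count $x$ we have $16D_j^2\le64x^{-1}\log(4n\log_2^2(2x)/\delta)$. So by (1) there is an absolute constant $\kappa\ge1$ such that arm $i$ has been discarded whenever $x\ge\kappa\bar N_i$.

Fix an optimal schedule in (2). Let $m_{\rm tot}$ be its total number of pulls, and let $W$ be the largest power of two not exceeding $m_{\rm tot}$. We have $n\bar N_n\le m_{\rm tot}\le n\bar N_2$. Subadditivity and (1) give
$$W\ge w_0,\qquad\lambda(W)\le P,\qquad W/w_0\le C\Delta_2^{-2}\log(e/\Delta_2).\tag{5}$$

**Lemma 5.** *Suppose an epoch starts at a time $t\ge512\kappa(\Gamma+1)P/\varepsilon$ by which all probes of width at most $W$ have finished. Then only one arm is left by the end of the epoch.*

*Proof.* Each stage of the planner raises the common reward count of some $k$ arms. Drop the empty stages and group the others by the value of $\lceil\log_2k\rceil$. This gives at most $\lceil\log_2n\rceil$ groups of consecutive stages.

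Suppose group $p$ uses $m_p$ pulls, starts with $k_p$ arms, and raises the count from $z_{p-1}$ to $z_p$. Then
$$m_p\ge k_p\ge2,\qquad z_p-z_{p-1}\le2m_p/k_p,\qquad\sum_p\lambda(m_p)\le P .$$
Also $\bar N_i\le z_{p-1}$ for all $i>k_p$. The counts start at $z_0=0$ and end at $\bar N_2$.

Let $y_p$ be the power of two in $[8\kappa m_p,16\kappa m_p)$. Let $u$ be the largest element of $\mathcal W$ not exceeding $\max(m_p,4)$. Then $u\le W$ and $m_p/2\le u\le2m_p$. So throughout the epoch,
$$U(y_p)\le\lambda(u)\,y_p/u\le64\kappa\lambda(m_p)=:d_p .$$

If the racer's count is at least $\kappa z_{p-1}$, at most $k_p$ arms survive. A slot of length at least $d_p$ then raises the count by at least
$$\lfloor y_p/(2k_p)\rfloor\ge2\kappa m_p/k_p\ge\kappa(z_p-z_{p-1}).$$
It therefore suffices to find slots of lengths at least $d_1,d_2,\dots$, in this order.

Lay out consecutive intervals of lengths $4\max(d_p,2^{-\Gamma}H)$. They fit in $[0,H]$, because $4\sum_pd_p\le256\kappa P\le H/2$ and $4\lceil\log_2n\rceil2^{-\Gamma}\le1/2$. The $p$-th interval contains a dyadic subinterval of $[0,H]$ of length at least $\max(d_p,2^{-\Gamma}H)$. The corresponding slots occur in the required order. ∎

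### B.3 Proof of Theorem 1

The racer uses at most half of the resource, and its pulls finish within their slots because $U_t\ge\lambda$. By Lemma 2, at most $a$ pulls are abandoned.

Let $t^*$ be the larger of $512\kappa(\Gamma+1)P/\varepsilon$ and the time given by Lemma 4. Some epoch starts in $[t^*,(1+\varepsilon)t^*]$. Lemma 5 and the final wait give $T\le(1+\varepsilon)^3t^*$. Since $\Gamma=O(\log\log2n)$ and $\lambda(W)\le P$, it remains to choose $r$ in Lemma 4.

(a) Let $\rho=\rho_a(\Delta_2)$ and $Q=\rho^{2V(\rho)}\ge\max(\Delta_2^{-2},2)$. By (5), $W/w_0\le Q^{C_1}$ for an absolute integer $C_1$. Take $r=C_1(\rho+1)$. Lemma 1 gives $V(r)\ge C_1V(\rho)$, so $W/w_0\le r^{2V(r)}$. Apply Lemma 4(a).

(b) Let $\rho$ be the larger of $\rho_a(\Delta)$ and a sufficiently large integer depending only on $\varepsilon$. Put $Q=\rho^{2V(\rho)}\ge\Delta_2^{-2}$ and
$$r_0=\lceil(1+\varepsilon)(\rho+1)\rceil\le(1+4\varepsilon)\rho.$$
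By (5) and Lemma 1,
$$W/w_0\le CQ\log Q\le Q^{1+\varepsilon}\le r_0^{2V(r_0)}.$$
Apply Lemma 4(b). ∎

## C Proof of the Lower Bound in the Fixed Confidence Setting

We generate the rewards of each arm in advance and reveal them in order of completion. Given the seed and these sequences, the run is determined by $\lambda$.

### C.1 A Family of Scaling Functions

Fix integers $\tau,X\ge1$ and reals $g>1$ and $\gamma,\eta>0$. Put $c_i=\gamma g^i/\tau$, and assume
$$c_1\ge1,\qquad\eta\le1,\qquad\eta(g-1)\ge\tau.\tag{6}$$
For $i\in[X]$, *cell $i$* is the set of widths $(c_i,c_{i+1}]$. For $j\in[\tau]$, *round $j$* is the time interval $[j-1,j)$.

For nonempty $Z\subseteq[X]$, define a continuous piecewise linear function $\lambda_Z$ as follows. On $[0,1]$ it is the identity. At $m>1$ its left slope is $\eta/c_j$, where $j$ is the least element of $Z$ with $c_j\ge m$, or $j=\max Z$ if there is none. The slopes are nonincreasing and the last is positive, so $\lambda_Z$ is a scaling function. With $i=\max Z$, the definition and (6) give:

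- **(S1)** $1\le\lambda_Z(m)\le1+\eta|Z|+\eta m/c_i$ for $m\ge1$.
- **(S2)** $\lambda_Z(m)>\tau$ for $m>c_{i+1}$.
- **(S3)** For $j\in Z$, the restriction of $\lambda_Z$ to $[0,c_j]$ depends only on $Z\cap[j]$.

We call the run under $\lambda_Z$ *stuck* if one of the following holds:

- it starts no pull in cell $i$ during rounds $1,\dots,\tau$;
- by the end of the first round in which it does, it has started pulls in more than $a$ cells above $i$.

**Lemma 6.** *Fix the seed, the reward sequences, and $B\in\{\emptyset,[X]\}$. For all but at most $V_a(\tau)-1$ indices $i\in[X]$, there is a set $Z$ with*
$$\max Z=i,\qquad B\cap[i]\subseteq Z,\qquad|Z\setminus B|\le\tau+2,$$
*such that the run under $\lambda_Z$ is stuck.*

*Proof.* We build a tree of depth at most $\tau$. A node is a pair $(I,Y)$, where $I\subseteq[X]$ is an interval, $\max Y=\min I$, and $B\cap[\min I]\subseteq Y$. A set $Z$ is *compatible* with the node if $Z\cap[\min I]=Y$ and $\max Z\in I$. The root is $([X],\{1\})$.

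We maintain the following invariant at depth $j$: all compatible sets produce the same run on $[0,j)$, and this run starts no pull in a cell of $I$.

Consider a node of depth $j<\tau$. Each pull started before time $j$ has width at most $c_{\min I}$ or greater than $c_{\max I+1}$. In the first case, its duration is the same for all compatible sets, by (S3). In the second case, it does not finish by time $\tau$, by (S2). By (S1), no pull started later finishes before time $j+1$. So all compatible sets produce the same run on $[0,j+1)$.

Remove from $I$ the cells in which pulls are started during round $j+1$. For each maximal remaining interval $I'$, create the child
$$\big(I',\ Y\cup(B\cap[\min I'])\cup\{\min I'\}\big).$$
A set compatible with the child is compatible with the parent, so the invariant is preserved. Give each removed cell and each child a *charge*, equal to the number of cells removed at this node that lie above it.

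For $i\in[X]$, let $(I,Y)$ be the deepest node with $i\in I$, and put $Z=Y\cup(B\cap[i])\cup\{i\}$. This set has the three displayed properties and is compatible with every node on the path to $(I,Y)$. If that node has depth $\tau$, the run is stuck. Otherwise $i$ is removed there, in the first round that uses cell $i$. The charges along the path, including that of $i$, count distinct cells above $i$ used by the end of that round. So the run is stuck unless their total is at most $a$.

Let $f(j,b)$ be the largest number of indices that are removed within $j$ rounds from any one node, with total charge at most $b$ from that node on. At each node, at most one removed cell and at most one child have any given charge. Therefore $f(0,b)=0$ and
$$f(j,b)\le\sum_{p=0}^b\big(1+f(j-1,b-p)\big).$$
Induction and claim 2 of Lemma 1 give $f(j,b)\le V_b(j)-1$. ∎

### C.2 A Stuck Run Cannot Identify the Best Arm

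Fix $Z$, and let $i=\max Z$. Under $\mathbb P_0$ both arms are $\mathcal N(0,1)$. For $k\in\{1,2\}$, under $\mathbb P_k$ arm $k$ is $\mathcal N(g^{-i/2},1)$ and the other is $\mathcal N(0,1)$. Let $G_Z$ be the event that the run under $\lambda_Z$ is stuck.

**Lemma 7.** *For every algorithm in $\mathcal A_a$ there is $k\in\{1,2\}$ such that, under $\lambda_Z$,*
$$\mathbb P_k(\text{arm $k$ is not returned by time }\tau)\ge\tfrac14e^{-\gamma}\,\mathbb P_0(G_Z)^2 .$$

*Proof.* Let $E_k$ be the event that cell $i$ is unused in rounds $1,\dots,\tau$ and arm $k$ is returned by time $\tau$. Observe the run through the first round that uses cell $i$, or on $[0,\tau]$ if there is no such round. This observation determines $G_Z$, $E_1$ and $E_2$.

By (S1) and (S2), every pull that finishes in the observed period has width at most $c_i$. It has therefore held a share of at least $1/c_i$ for at least one time unit. There are at most $\tau c_i=\gamma g^i$ such pulls. So the three events depend only on the seed and the first $N=\lfloor\gamma g^i\rfloor$ rewards of each arm.

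Since $E_1$ and $E_2$ are disjoint, for some $k$ the event $A=G_Z\setminus E_k$ has $\mathbb P_0(A)\ge\mathbb P_0(G_Z)/2$. On $A$, arm $k$ is $\mathbb P_k$-almost surely not returned by time $\tau$. If cell $i$ is unused, this follows from the definition of $E_k$. Otherwise, by (S2), stopping by time $\tau$ would abandon pulls of more than $a$ different widths.

Finally, apply Cauchy–Schwarz to the laws of the seed and the first $N$ rewards:
$$\mathbb P_0(A)^2\le\mathbb P_k(A)\;\mathbb E_k\big[(d\mathbb P_0/d\mathbb P_k)^2\big]=\mathbb P_k(A)\,e^{Ng^{-i}}\le e^\gamma\,\mathbb P_k(A).\qquad\blacksquare$$

### C.3 Proof of Theorem 2

Put $L=\log(1/\Delta)$. Since $V(r)\ge r+1$, we have $\rho\le2+2L$, so $L$ is large whenever $\rho$ is. In both parts we will ensure $g^X\le\Delta^{-2}$, so that all gaps are at least $\Delta$. As $\delta\ge\Delta^2$, (1) then gives $2\bar N_2\le C_0Lg^i$ for an absolute constant $C_0$. By (S1),
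$$P=\lambda_Z(2\bar N_2)\le1+\eta|Z|+C_0\,\eta\tau L/\gamma.\tag{7}$$

**Part (a).** Take
$$g=L^5,\qquad\eta=L^{-3},\qquad\gamma=\tfrac1{100},\qquad X=\lfloor2L/\log g\rfloor,\qquad B=[X].$$
Let $\tau$ be the largest nonnegative integer with $10V(\tau)\le X$. Then $\tau\le X\le L$.

For $s=\tau+1$ we have $V(s)>X/10\ge L/(30\log L)$, so $V(s)\log V(s)\ge L/60$. By claims 1 and 4 of Lemma 1,
$$V(360s)\log(360s)\ge120\,V(2s)\log(2s)\ge L .$$
Hence $\rho\le360(\tau+1)$, and so $\tau\ge\rho/400$ for large $\rho$. Conditions (6) hold, and (7) gives $P\le2$.

By Lemma 6, for every seed and all reward sequences, the run under $\lambda_{[i]}$ is stuck for at least $0.9X$ indices $i$. So $\mathbb P_0(G_{[i]})\ge0.9$ for some $i$. By Lemma 7, on one of the two instances the best arm is not returned by time $\tau\ge\rho P/800$ with probability at least $0.81e^{-0.01}/4>1/5$. If the error probability is at most $0.15$, then $\mathbb P(T>\tau)\ge0.05$, which gives the bound on $\mathbb E[T]$.

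**Part (b).** Take
$$\tau=\lfloor(1-\varepsilon)\rho\rfloor,\quad X=V(\tau),\quad\gamma=L,\quad\eta=\frac{\varepsilon}{(C_0+3)\tau},\quad g=\frac{2\tau}\eta,\quad B=\emptyset .$$
Conditions (6) hold. As $\rho\to\infty$, we have $\log g=2\log\rho+O_\varepsilon(1)$ and $\rho/(\tau+1)\to1/(1-\varepsilon)$. So for large $\rho$, Lemma 1 and the minimality of $\rho$ give
$$X\log g\le\frac{\rho\,V(\tau)}{\tau+1}\cdot2\log(\rho-1)\le2V(\rho-1)\log(\rho-1)<2L .$$
Thus $g^X\le\Delta^{-2}$.

By Lemma 6, for every seed and all reward sequences, the run is stuck for some $Z$ with $|Z|\le\tau+2$. There are fewer than $2^X$ such sets, so one of them has $\mathbb P_0(G_Z)\ge2^{-X}$. For this set, (7) gives $P\le1+\varepsilon$. Hence $\tau\ge(1-3\varepsilon)\rho P$ for large $\rho$.

We may assume $g>256$, so that $e^L\ge g^{X/2}>4^{X+1}$. By Lemma 7, on one of the two instances the best arm is not returned by time $\tau$ with probability at least
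$$4^{-X-1}e^{-L}>e^{-2L}=\delta.\qquad\blacksquare$$

## D Proof of the Bounds in the Fixed Deadline Setting

**Part (a).** Run the profiler with $w_0=8$, $r_0=2$ and $\varepsilon=1$, and start no probes after time $T/4$. By Lemma 2, all but at most $a$ probes finish by time $T/2$.

At time $T/4$, take the largest $w\in\mathcal W$ with $U_{T/4}(w)\le T/(2R)$. On the other half of the resource, run $R$ stages, each with a budget of $w/2$ pulls of width $w$. They finish by time $3T/4$. If there is no such $w$, skip the stages and choose an arbitrary arm. Answer at time $T$.

Let $M$ satisfy the hypothesis, put $r=\rho_a(M^{-1/2})$, and let $W$ be the power of two in $[2M,4M)$. Then $W/w_0\le M\le r^{2V(r)}$ and $\lambda(W)\le4\lambda(M)$. If $C$ is large enough, Lemma 4(a) shows that the probe of width $W$ finishes by time $4(5+16r)\lambda(M)\le T/4$. So $U_{T/4}(W)\le4\lambda(M)\le T/(2R)$, and therefore $w/2\ge M$.

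**Part (b).** Use the construction for Theorem 2(a), with $\delta=\Delta^2$ and deadline $T=\tau$. The value of $\tau$ depends only on $a$ and $\Delta$, so the proof applies to algorithms that know it. All of its scaling functions satisfy $\lambda(8)\le P\le2\le T/4$, so the promise holds. The error probability is at least $1/5$ on one of the inputs.

On that input, a single batch with $\bar N_2$ pulls per arm takes time $P\le2$. By (1), its error probability is at most $\exp(-\bar N_2\Delta_2^2/4)\le\Delta^2$. ∎
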